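# Global Convergence to the Monge Map of a Penalized W2GAN in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative adversarial network trained with the 2-Wasserstein loss (W2GAN) is known to recover the Monge map when its generator is updated directly in function space against a perfect discriminator. We prove a recovery theorem for stochastic gradient descent on the parameters. Both networks are in the infinite-width kernel regime, with Sobolev kernels such as that of a two-layer ReLU network. The discriminator has an entropic penalty of strength $\varepsilon$ and is trained in an inner loop. The generator has a vanishing weight decay and a quadratic displacement penalty of arbitrarily small fixed weight. The source has a density bounded above and below on a bounded Lipschitz open set.

If the target has a positive Lipschitz density on a convex body, then from every initialization, almost surely, an explicit rescaling of the generator has asymptotic squared $L^2$ distance $O(\varepsilon^{1/8})$ from the Monge map. For an arbitrary compactly supported target, it converges to the Monge map almost surely, provided that $\varepsilon$ and a noise added to the data are removed slowly enough. The generator is never constrained to be monotone or a gradient. The results are asymptotic and give no rate in the number of iterations.

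## 1 Introduction

Given probability measures $\mu$ and $\nu$ on $\mathbb R^m$, the quadratic *Monge problem* asks for a minimizer of

$$\inf_{T_\#\mu=\nu}\int |z-T(z)|^2\,d\mu(z).$$

A common way to approach it in high dimension is to represent the map by a neural network, and to enforce the constraint with a discriminator, as in a generative adversarial network (GAN).

Leygonie, She, Almahairi, Rajeswar and Courville [16] gave a dynamical justification for this approach. In their model, W2GAN, the discriminator evaluates the 2-Wasserstein distance to the data. They showed that a generator started at the identity $\mathcal I$ moves through the maps $(1-t)\mathcal I+tT$, where $T$ is the Monge map. Their argument needs a perfect discriminator. It also needs *ideal updates*, meaning that a gradient step on the parameters equals a gradient step in $L^2(\mu)$. They left the long-time behavior of the parametric dynamics open.

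Ideal updates fail even at infinite width. A parametric step applies the neural tangent kernel to the ideal direction, and this kernel is a compact operator. The generator then leaves the geodesic, the matching between inputs and data changes during training, and the loss is not convex. In this paper, we show that a penalized W2GAN reaches the Monge map nevertheless. Our contributions are as follows.

- **Convergence from every initialization.** We treat stochastic gradient descent (SGD) in the kernel regime, with an entropic discriminator, a displacement penalty and a vanishing weight decay. For a source density bounded above and below and a positive Lipschitz target density on a convex body, the last iterate recovers the Monge map up to an error that vanishes with the entropic parameter (Theorem 1).
- **Exact recovery for every compactly supported target.** This holds in the same setting under a sufficiently slow annealing schedule, which depends on the problem (Theorem 2).
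- **Optimality from stability.** The first-order condition on the generator makes its inverse approximately a gradient, and the second-order condition makes the potential approximately convex (Propositions 5 and 6). Thus Brenier's structure is produced by training.

## 2 Related Work

Many neural transport solvers add a transport cost to an adversarial fitting loss. González-Sanz *et al.* [12] and Xu *et al.* [26] prove that global minimizers of such objectives approach the Monge map. These results do not say whether training finds a global minimizer. Dual methods solve a concave problem and extract a map afterwards [11, 24], so they involve no adversarially trained generator.

The closest dynamical result is due to Dumont, Lacombe and Vialard [10]. For a strongly log-concave target, they prove exponential convergence to the Monge map of an $L^2$ gradient flow that is projected onto the cone of gradients of convex functions. Its parametric counterpart is a natural gradient method on convexity-constrained networks. Our method has no projection and no preconditioner, and our targets need not be log-concave. On the other hand, we obtain no rate in time.

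For parametric GANs, Sanjabi *et al.* [23] prove convergence to stationary points of regularized transport losses. Global results are available for one-layer generators [15] and for linear discriminators [2], and No *et al.* [19] exclude spurious stationary points for wide generators against restricted discriminators. Yang [27] suggests that global convergence could follow from the absence of bad local minima together with the avoidance of saddles. To our knowledge, no earlier result shows that SGD on an unconstrained adversarial generator reaches the Monge map from an arbitrary initialization.

We use several existing ideas. The argument with a decreasing weight decay is a dynamical form of Struwe's monotonicity trick [25]. Escape from saddles by noise goes back to Pemantle [21]. We compare two runs as in Jin *et al.* [14], and use the correlation between noise and negative curvature as in Daneshmand *et al.* [9]. Our covariance threshold is analogous to the critical temperature of deterministic annealing [22]. Passing from one entropic potential to the other by a Cramér–Rao argument is inspired by Chewi and Pooladian [8].

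## 3 Background

Throughout, $\mu$ and $\nu$ are supported in the closed ball $B_R$ centered at the origin, and $\|\cdot\|_2$ is the norm of $L^2(\mu)$.

**Monge maps.** We write $W_2^2(\mu,\nu)$ for the minimum of $\mathbb E|Z-Y|^2$ over $Z\sim\mu$, $Y\sim\nu$. If $\mu$ has a density, the unique minimizer is $Y=T(Z)$, where $T=\nabla\varphi$ and $\varphi$ is convex [5]. We may take $\varphi$ to be $R$-Lipschitz on $\mathbb R^m$.

**Entropic potentials.** For $\varepsilon>0$ and a bounded function $\psi$, set

$$\phi_\psi(x)=-\varepsilon\log\int e^{(\psi(y)-|x-y|^2/2)/\varepsilon}d\nu(y),\qquad \pi_\psi(dy|x)=e^{(\phi_\psi(x)+\psi(y)-|x-y|^2/2)/\varepsilon}\nu(dy).$$

For a bounded map $G$, let $J(G,\psi)=\int\phi_\psi(G)\,d\mu+\int\psi\,d\nu$. Entropic duality [20] states that

$$\mathrm{OT}_\varepsilon(G):=\min_{\pi}\Big\{\int\tfrac12|G(z)-y|^2d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu)\Big\}=\max_\psi J(G,\psi),$$

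where $\pi$ ranges over couplings of $\mu$ and $\nu$. The maximizer $\psi_G$ is unique up to a constant, and we call it the *perfect discriminator*. The minimizer is $\mu(dz)\pi_{\psi_G}(dy|G(z))$.

Let $(Z,Y)$ have this law and let $X=G(Z)$. The second marginal constraint gives $\psi_G(y)=|y|^2/2-v(y)$, where

$$v(y)=\varepsilon\log\int e^{(G\cdot y+\phi_{\psi_G}(G)-|G|^2/2)/\varepsilon}d\mu .$$

Hence $v$ is smooth and convex on $\mathbb R^m$, and

$$\pi_{\psi_G}(dy|x)\propto e^{(x\cdot y-v(y))/\varepsilon}\nu(dy),\qquad \nabla v(Y)=\mathbb E[X|Y],\qquad \varepsilon D^2v(Y)=\mathrm{Cov}(X|Y).\tag{1}$$

We also use the block approximation [6]. For $0<\delta\le1$, with $C=C(R,m)$,

$$\tfrac12W_2^2(G_\#\mu,\nu)\le \mathrm{OT}_\varepsilon(G)\le\tfrac12\big(W_2(G_\#\mu,\nu)+\delta\big)^2+\varepsilon\log(C\delta^{-m}).\tag{2}$$

For the upper bound, cut $B_R$ into at most $C\delta^{-m}$ cells of diameter at most $\delta$. In an unregularized optimal coupling, resample the target point from $\nu$ within its cell. The relative entropy is then at most the logarithm of the number of cells.

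**The kernel regime.** An infinitely wide network in the tangent kernel regime is linear in its parameters [13]. SGD on the parameters is then SGD in the reproducing kernel Hilbert space (RKHS) of its tangent kernel, and the RKHS norm measures the displacement of the parameters.

We call a kernel on a bounded Lipschitz open subset of $\mathbb R^m$ a *Sobolev kernel* if its RKHS is $H^s$, with an equivalent norm, for some $s>m/2$ with $s\ge1$. The two-layer ReLU kernel, with a constant coordinate appended to the input, is an example with $s=(m+1)/2$. Indeed, its RKHS on the sphere $\mathbb S^m$ consists of the even functions in $H^{(m+1)/2}$ plus the linear functions [3, Sect. 3.2], and the normalized inputs lie in a compact subset of an open hemisphere.

## 4 Penalized W2GAN: Model Description

We always make the first two of the following assumptions. The third is used only where stated.

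- **(A1)** $\mu$ has a density bounded above and below by positive constants on a bounded open set $\mathcal Z$ with Lipschitz boundary. The set $\mathcal Z$ need not be convex or connected.
- **(A2)** The generator's kernel $K$ on $\mathcal Z$ and the discriminator's kernel $K'$ on $B_R$ are Sobolev kernels.
- **(A3)** $\nu$ has a Lipschitz density $p$ on a bounded open convex set $\Omega$, with $\inf_\Omega p>0$.

Let $H$ be the space of $\mathbb R^m$-valued maps with coordinates in the RKHS of $K$, and let $\|\cdot\|$ be its norm. Then $\|h\|_\infty\le C\|h\|$. As in the experiments of [16], the generator has a skip connection: $G=\mathcal I+g$ with $g\in H$. Fix any $\lambda>0$ and put $\beta=1/(1+\lambda)$. The generator's loss is

$$L(g)=\max_\psi J(\mathcal I+g,\psi)+\frac\lambda2\|g\|_2^2 .$$

Without the penalty, the loss depends on $G$ only through $G_\#\mu$ and cannot distinguish between transport maps. With it, the identity

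$$\tfrac12|x-y|^2+\tfrac\lambda2|x-z|^2=\tfrac{1-\beta}2|z-y|^2+\tfrac1{2\beta}\big|x-(1-\beta)z-\beta y\big|^2\tag{3}$$

gives

$$L\ge L_*:=\tfrac{1-\beta}2W_2^2(\mu,\nu).$$

At $\varepsilon=0$, equality holds for $G=(1-\beta)\mathcal I+\beta T$, which lies on the ideal trajectory of [16]. Our estimate of $T$ is therefore $\mathcal I+(1+\lambda)g$.

> **Algorithm 1.** Fix $\lambda,\varepsilon,\alpha,\omega>0$, $\gamma\in(\frac12,1)$ and any $g_1\in H$. Put $\alpha_k=\alpha k^{-\gamma}$, $\omega_k=\omega/\log(k+1)$ and $n_k=k^5$. For $k=1,2,\dots$, with $G_k=\mathcal I+g_k$:
>
> 1. *Discriminator.* Set $\psi^1=0$. For $i=1,\dots,n_k$, draw $z\sim\mu$, $y\sim\pi_{\psi^i}(\cdot|G_k(z))$ and $y'\sim\nu$, and set
> $$\psi^{i+1}=\psi^i+n_k^{-1/2}\big(K'(\cdot,y')-K'(\cdot,y)\big).$$
> Let $\psi_k$ be the average of $\psi^1,\dots,\psi^{n_k}$.
> 2. *Generator.* Draw $z_k\sim\mu$ and $y_k\sim\pi_{\psi_k}(\cdot|G_k(z_k))$, and set
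> $$g_{k+1}=(1-\alpha_k\omega_k)g_k-\alpha_kK(\cdot,z_k)\big[G_k(z_k)-y_k+\lambda g_k(z_k)\big].$$
> 3. *Output* $T_k=\mathcal I+(1+\lambda)g_k$.

The vector $x-y$ with $y\sim\pi_\psi(\cdot|x)$ is an unbiased estimate of $\nabla\phi_\psi(x)$, the signal that a W2GAN generator receives. The draw can be made from samples of $\nu$ by rejection. The model thus differs from W2GAN by the displacement penalty, the weight decay, this one-sample estimate, and the use of the entropic penalty with $\phi$ computed from $\psi$.

## 5 Recovering a Monge Map with Parametric Updates

**Theorem 1.** *Assume (A1)–(A3), and let $\lambda>0$ and $0<\varepsilon\le1$. For every $g_1\in H$, the iterates of Algorithm 1 satisfy, almost surely,*

$$\limsup_{k\to\infty}L(g_k)\le L_*+C_0\,\varepsilon^{1/4},\qquad \limsup_{k\to\infty}\|T_k-T\|_2^2\le C_0\,\varepsilon^{1/8}.$$

*The constant $C_0$ depends only on $\mu,\nu,\lambda$ and $R$.*

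In particular, the error bound does not depend on the kernels or the initialization.

For a general target, enlarge $R$ so that $\nu$ is supported in $B_{R-1}$. Let $\varrho_\delta$ be a standard mollifier supported in $B_\delta$, and define the noisy targets

$$\nu_j=(1-4^{-j})\,\nu*\varrho_{2^{-j}}+4^{-j}\,\mathrm{Unif}(B_R).$$

**Theorem 2.** *Assume (A1)–(A2), let $\nu$ be any compactly supported probability measure, and fix $\lambda>0$ and $g_1\in H$. There are deterministic sequences $\varepsilon_j\to0$ and $1=k_1<k_2<\cdots$, depending on these data and on the parameters of the algorithm, with the following property. If Algorithm 1 uses $(\nu_j,\varepsilon_j)$ for $k_j\le k<k_{j+1}$, then almost surely $T_k$ converges in $L^2(\mu)$ to the Monge map from $\mu$ to $\nu$.*

The argument has three parts, and all proofs are in Appendix A.2.

1. With a perfect discriminator, the iterates have a subsequence that is stable under perturbations as large as the parameters themselves.
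2. Every such sequence nearly attains $L_*$, and so is close to the Monge map.
3. The trained discriminator can replace the perfect one.

### 5.1 The training sequence with a perfect discriminator

Given $g$, let $\bar y(x)$ and $S(x)$ be the mean and covariance of $\pi_{\psi_G}(\cdot|x)$. Define the residual

$$r=(1+\lambda)G-\lambda\mathcal I-\bar y(G).$$

**Proposition 1.** *The loss is smooth on $H$. We have $DL(g)h=\int r\cdot h\,d\mu$ and $D^2L(g)[h,h]=Q_g(h)$, where*

$$Q_g(h)=(1+\lambda)\|h\|_2^2-\frac1\varepsilon\inf_{b\in L^2(\nu)}\mathbb E\,\mathrm{Var}\big(h(Z)\cdot Y-b(Y)\,\big|\,Z\big).\tag{4}$$

*In particular,*

$$(1+\lambda)\|h\|_2^2-\frac1\varepsilon\int h\cdot S(G)h\,d\mu\le Q_g(h)\le(1+\lambda)\|h\|_2^2.\tag{5}$$

*On the set $\{\|g\|\le B\}$, the Hessian is Lipschitz with constant $e^{C(1+B)}$.*

Put $F_k(g)=L(g)+\frac{\omega_k}2\|g\|^2$. A *perfect run* is a run of Algorithm 1 with $\psi_k=\psi_{G_k}$, started at any time from any element of $H$.

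**Proposition 2.** *For any choice of the points $z_k\in\mathcal Z$ and $y_k\in B_R$, we have $\|g_k\|^2\le C\log(k+1)$ with a deterministic constant $C$. In a perfect run, $F_k(g_k)$ converges almost surely, and*

$$\mathbb E\sum_k\alpha_k\|\nabla F_k(g_k)\|^2<\infty,\qquad \mathbb E\sum_k\frac{\omega_k\|g_k\|^2}{k\log(k+1)}<\infty .$$

By (5), negative curvature can only come from the conditional covariance of $Y$. The same covariance is present in the gradient noise, so saddles are left without any added perturbation.

**Proposition 3.** *In a perfect run, let $\mathcal E_n$ be the event that the spectrum of $\nabla^2F_n(g_n)$ meets $(-\infty,-\omega_n]$. Then $\sum_n\mathbb P(\mathcal E_n)/n<\infty$.*

The parameters need not stay bounded, so a small gradient alone says little. We need the following stronger property.

**Definition 1.** A sequence $(g_j)$ in $H$, bounded in $L^2(\mu)$, is *stable* if, for every sequence $(h_j)$ with $\|h_j\|=O(1+\|g_j\|)$,

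$$DL(g_j)h_j\to0\qquad\text{and}\qquad\liminf_j Q_{g_j}(h_j)\ge0 .$$

**Proposition 4.** *Almost surely, a perfect run has a stable subsequence along which $\omega_k\|g_k\|^2\to0$.*

### 5.2 From stability to optimality

Perturbations of size $O(1+\|g\|)$ can approximate any Lipschitz function of the generator's own output. This turns stability in parameter space into pointwise information. Write

$$M(x)=\big(S(x)/\varepsilon-(1+\lambda)I\big)_+,$$

where the subscript denotes the positive part of a symmetric matrix.

**Proposition 5.** *Along a stable sequence, $\|r\|_2\to0$ and $\int\|M(G)\|_{\mathrm{op}}\,d\mu\to0$.*

The next proposition is the only one that uses the convexity of the support.

**Proposition 6.** *Assume (A3) and $\varepsilon\le1$. If a sequence $(g_j)$ satisfies the two conclusions of Proposition 5, then*

$$\limsup_jL(g_j)\le L_*+C\varepsilon^{1/4},$$

*where $C$ depends only on $\nu,\lambda$ and $R$.*

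The idea is as follows. By (1), the relation $r\approx0$ says that $(1-\beta)Z\approx\nabla v(Y)-\beta Y$. The relation $M\approx0$ says that $\mathrm{Cov}(Y|X)$ is at most about $\varepsilon I/\beta$. A Cramér–Rao argument converts this upper bound into the lower bound $D^2v\gtrsim\beta I$ on local averages. Thus $Z$ is nearly the gradient, evaluated at $Y$, of a locally convex function. On a convex domain such a function is convex, and the coupling is nearly optimal.

**Proposition 7.** *For any target supported in $B_R$ and any $\varepsilon\ge0$, if $L(g)\le L_*+\Delta$, then*

$$\|\mathcal I+(1+\lambda)g-T\|_2^2\le C(\Delta+\sqrt\Delta),$$

*where $C$ depends only on $\mu,\lambda$ and $R$.*

**Remark 1.** By (5), the loss is convex when $1+\lambda\ge R^2/\varepsilon$. For fixed small $\lambda$ and small $\varepsilon$, second-order information is essential. For example, take $\varepsilon=0$, $\lambda<1$ and a centrally symmetric $\mu=\nu$. The map $G=(1-2\beta)\mathcal I$ has zero residual, although it matches $z$ with $-z$. Non-monotone gradient maps likewise appear as equilibria of the flow of Angenent, Haker and Tannenbaum [1].

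**Remark 2.** Without convexity of the support, the unregularized loss has spurious local minima. Let $\mu=\nu$ be uniform on $(-2,-1)\cup(1,2)$, so that $L_*=0$. Take $\lambda<1/2$ and $G(z)=z-3\beta\,\mathrm{sign}(z)$. For every map uniformly close to $G$, the optimal coupling exchanges the two intervals. By (3) and Jensen's inequality, its loss is at least $9(1-\beta)/2$, with equality at $G$. This is why Theorem 2 mixes a uniform component into the data.

### 5.3 Deviation caused by the trained discriminator

**Proposition 8.** *In Algorithm 1, the conditional law of $(z_k,y_k)$ given the previous iterations is within total variation distance $d_k$ of the optimal entropic coupling for $G_k$. Here $d_k$ is deterministic and $d_k\le k^{-5/4+o(1)}$.*

These errors are summable. With high probability, the late part of the run therefore coincides with a perfect run.

## 6 Conclusion

In the kernel regime, a penalized W2GAN does not have to follow the Wasserstein geodesic in order to find the Monge map. The noise of SGD drives it away from unstable generators, and for a regular target with convex support the stable ones are nearly optimal. Slow annealing extends the conclusion to all compactly supported targets. Appendix A.1 lists what remains open.

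## A Appendix

### A.1 Remaining questions and future work

- We prove no rate in $k$, and the schedule in Theorem 2 is not explicit. We have not optimized the exponents of $\varepsilon$ or the length $k^5$ of the inner loop.
- We do not know whether the weight decay can be removed.
- Our proofs do not cover finite width, feature learning, or the $L^2$ discriminator penalty used in the experiments of [16].

### A.2 Proofs of the main text's results

In the proofs of Propositions 1–5 and 8, constants may depend on all fixed data, including $\varepsilon$. In the proofs of Propositions 6 and 7, they depend only on the quantities listed in the statements.

#### Proof of Proposition 1

For $f\in L^\infty(\mu\otimes\nu)$, let

$$\Phi(f)=\max_\pi\Big\{\int f\,d\pi-\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu)\Big\}.$$

Then $\mathrm{OT}_\varepsilon(G)=\frac12\|G\|_2^2+\frac12\int|y|^2d\nu-\Phi(G(z)\cdot y)$.

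The maximizer $\pi_f$ has density $e^{(f-a-b)/\varepsilon}$, where the bounded sum $a(z)+b(y)$ is determined by the two marginal constraints [20]. These constraints give $\operatorname{osc}b\le2\|f\|_\infty$. The density therefore lies in $[\Lambda^{-1},\Lambda]$, with $\Lambda=e^{4\|f\|_\infty/\varepsilon}$.

Following [7], we linearize the constraints in $a+b$. This gives the system

$$a'(Z)+\mathbb E[b'(Y)|Z]=f_1(Z),\qquad b'(Y)+\mathbb E[a'(Z)|Y]=f_2(Y),$$

with bounded data satisfying $\int f_1d\mu=\int f_2d\nu$. Both conditional expectations contract oscillations by the factor $1-\Lambda^{-1}$. Eliminate $a'$ and apply the contraction principle modulo constants. The remaining constant vanishes by the condition on the integrals. There is thus a unique solution $a'+b'$, and

$$\|a'+b'\|_\infty\le C\Lambda(\|f_1\|_\infty+\|f_2\|_\infty).$$

By the implicit function theorem, $a+b$ depends smoothly on $f$. Its derivative in a direction $f'$ is $\Pi f'$, the $L^2(\pi_f)$ projection of $f'$ onto sums $a'(z)+b'(y)$. Moreover $\|\Pi f'\|_\infty\le C\Lambda\|f'\|_\infty$. Consequently,

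$$D\Phi(f)f'=\int f'd\pi_f,\qquad D^2\Phi(f)[f',f']=\frac1\varepsilon\int f'(f'-\Pi f')\,d\pi_f=\frac1\varepsilon\min_{a',b'}\int(f'-a'-b')^2d\pi_f .$$

Take $f'=h(z)\cdot y$ and minimize over $a'$. This gives the formula for $DL$ and (4). Taking $b=0$ in (4) gives the lower bound in (5), and the upper bound is immediate.

Finally, let $f$ and $\tilde f$ lie in a ball of $L^\infty$, and let $\Lambda$ be the corresponding bound. The densities of $\pi_f$ and $\pi_{\tilde f}$ differ by at most $C\Lambda^2\|f-\tilde f\|_\infty$. Inserting the minimizer for one measure into the minimum for the other shows that the two Hessians differ by at most $C\Lambda^4\|f-\tilde f\|_\infty\|f'\|_\infty^2$. On $\{\|g\|\le B\}$ we have $\Lambda\le e^{C(1+B)}$. ∎

We record two consequences. Formula (4) defines a quadratic form on all of $L^2(\mu)$, with

$$|Q_g(h)|\le C\|h\|_2^2\quad\text{uniformly in } g.\tag{6}$$

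Since $H$ embeds compactly in $L^2(\mu)$, the operators $\nabla^2L(g)$ on $H$ are compact and uniformly bounded.

#### Proof of Proposition 2

Let $u=(1+\lambda)g_k(z_k)+z_k-y_k$. By the reproducing property,

$$\|g_{k+1}\|^2=(1-\alpha_k\omega_k)^2\|g_k\|^2-2\alpha_k(1-\alpha_k\omega_k)\,g_k(z_k)\cdot u+\alpha_k^2K(z_k,z_k)|u|^2 .$$

Since $g_k(z_k)=\beta(u+y_k-z_k)$, we have $g_k(z_k)\cdot u\ge\beta|u|^2/2-2R^2$. For all $k$ beyond a deterministic index, it follows that

$$\|g_{k+1}\|^2\le(1-\alpha_k\omega_k)\|g_k\|^2+4R^2\alpha_k .$$

The finitely many earlier iterates are deterministically bounded. As $\omega_k$ decreases, induction gives $\omega_k\|g_k\|^2\le C$.

In a perfect run, let $\mathcal F_k$ be the history before the $k$-th draw. Then

$$g_{k+1}=g_k-\alpha_k\big(\nabla F_k(g_k)+\xi_k\big),\qquad\mathbb E[\xi_k|\mathcal F_k]=0,$$

and both $\nabla F_k(g_k)$ and $\xi_k$ have norm at most $C\sqrt{\log(k+1)}$. The upper bound in (5) yields

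$$\mathbb E\Big[F_{k+1}(g_{k+1})+\tfrac{\omega_k-\omega_{k+1}}2\|g_{k+1}\|^2\,\Big|\,\mathcal F_k\Big]\le F_k(g_k)-\alpha_k\|\nabla F_k(g_k)\|^2+C\alpha_k^2\log(k+1).\tag{7}$$

For fixed $R$, this constant $C$ does not depend on $\varepsilon$ or $\nu$.

The last term in (7) is summable and $F_k\ge0$, so $F_k(g_k)$ converges by the supermartingale convergence theorem. Summing expectations gives the two stated bounds, because $\omega_{k-1}-\omega_k\ge c\,\omega_k/(k\log(k+1))$. ∎

#### Proof of Proposition 3

Let $n$ be large and condition on $\mathcal F_n$, on the event $\mathcal E_n$. All factors $n^{o(1)}$ below are deterministic. Put

$$\theta=\frac{1-\gamma}4,\qquad\eta=n^{-\theta},\qquad N=\min\Big\{j:\sum_{k=n}^{j-1}\alpha_k\ge\log^3n\Big\}.$$

Then $N-n\le Cn^\gamma\log^3n\le n$ and $\omega_n-\omega_N\le\eta$.

Let $A=\nabla^2F_n(g_n)$. Since $A-\omega_nI$ is compact, the bottom of the spectrum of $A$ is an eigenvalue $-\kappa\le-\omega_n$. Let $e$ be a unit eigenvector. For $k\ge n$ we have $\|I-\alpha_kA\|=1+\alpha_k\kappa$.

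Let $\mathcal B$ be the closed ball of radius $\eta$ around $g_n$. Since $e^{C\sqrt{\log n}}=n^{o(1)}$, Propositions 1 and 2 give

$$\|\nabla^2F_k(g)-A\|\le\eta':=\eta\,n^{o(1)}\qquad(g\in\mathcal B,\ n\le k\le N).$$

If $g_k\in\mathcal B$, then conditioning on $z_k$ and using (5) gives

$$\mathbb E[\langle\xi_k,e\rangle^2|\mathcal F_k]\ge\int e\cdot S(G_k)e\,d\mu\ge-\varepsilon Q_{g_k}(e)\ge\varepsilon(\kappa-\eta')\ge\varepsilon\omega_n/2.\tag{8}$$

*Step 1: the run leaves $\mathcal B$ with probability at least $c\log^{-4}n$.* Take two independent continuations $g_k$ and $g_k'$ from $g_n$. Let $\tau$ be the first time at which either lies outside $\mathcal B$, and let $q=\mathbb P(\tau\le N)$. For $k<\tau$, the difference $D_k=g_k-g_k'$ obeys

$$D_{k+1}=(I-\alpha_kA-\alpha_kE_k)D_k+\alpha_k\zeta_k,\qquad D_n=0.$$

Here $\zeta_k=\xi_k'-\xi_k$, and $E_k$ is an operator determined by the past with $\|E_k\|\le\eta'$. For $k\ge\tau$, set $E_k=0$ and $\zeta_k=0$, and continue to define $D_k$ by this recursion.

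Put

$$P_k=\prod_{i=n}^{k-1}(1+\alpha_i\kappa),\qquad\sigma^2=\sum_{k=n}^{N-1}\frac{\alpha_k^2}{P_{k+1}^2},\qquad\mathcal M=\sum_{k=n}^{N-1}\frac{\alpha_k\langle\zeta_k,e\rangle}{P_{k+1}} .$$

Since $\zeta_k$ is conditionally centered,

$$\frac{\mathbb E\|D_{k+1}\|^2}{P_{k+1}^2}\le(1+\alpha_k\eta')^2\frac{\mathbb E\|D_k\|^2}{P_k^2}+C\log n\,\frac{\alpha_k^2}{P_{k+1}^2}.$$

As $\eta'\log^3n\to0$, we get $\mathbb E\|D_k\|^2/P_k^2\le C\sigma^2\log n$ for $k\le N$. Projecting the recursion on $e$ gives

$$\mathcal M=\frac{\langle D_N,e\rangle}{P_N}+\sum_{k=n}^{N-1}\frac{\alpha_k\langle E_kD_k,e\rangle}{P_{k+1}} .$$

The last sum has $L^2(\mathbb P)$ norm at most $\sigma\eta\,n^{o(1)}$. On $\{\tau>N\}$, the first term has absolute value at most $2\eta/P_N\le\sigma\eta$, because $P_N\ge e^{c\log^2n}$ and $\sigma\ge\alpha_n/2$.

Burkholder's inequality gives $\mathbb E\mathcal M^4\le C\sigma^4\log^2n$, while (8) gives $\mathbb E\mathcal M^2\ge\varepsilon\omega_n\sigma^2(1-q)$. Split $\mathbb E\mathcal M^2$ according to whether $\tau>N$, and use Cauchy–Schwarz on $\{\tau\le N\}$. We obtain

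$$\varepsilon\omega_n(1-q)\le\eta^2n^{o(1)}+C\sqrt q\,\log n .$$

Hence $q\ge c\log^{-4}n$. A single run leaves $\mathcal B$ by time $N$ with probability at least $q/2$.

*Step 2: leaving $\mathcal B$ dissipates loss.* By Doob's inequality,

$$\mathbb P\Big(\max_{j\le N}\Big\|\sum_{k=n}^{j-1}\alpha_k\xi_k\Big\|>\frac\eta2\Big)\le n^{-\gamma+2\theta+o(1)}\le\frac q4 .$$

So with probability at least $q/4$ we have $\sum_{k=n}^{N-1}\alpha_k\|\nabla F_k(g_k)\|\ge\eta/2$. Apply Cauchy–Schwarz and remove the conditioning:

$$\mathbb E\sum_{k=n}^{N-1}\alpha_k\|\nabla F_k(g_k)\|^2\ge c\,\mathbb P(\mathcal E_n)\,n^{-2\theta}\log^{-7}n .$$

Multiply by $n^{-\gamma}\log^{-3}n$ and sum over large $n$. Each $k$ lies in at most $Ck^\gamma\log^3k$ of the windows $[n,N)$, all with $n\ge k/2$. Proposition 2 therefore gives

$$\sum_n\mathbb P(\mathcal E_n)\,n^{-\gamma-2\theta}\log^{-10}n<\infty.$$

The claim follows because $\gamma+2\theta<1$. ∎

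#### Proof of Proposition 4

By Propositions 2 and 3, almost surely

$$\sum_k\frac1{k\log(k+1)}\Big(\omega_k\|g_k\|^2+\omega_k^{-2}\|\nabla F_k(g_k)\|^2+\mathbf 1_{\mathcal E_k}\Big)<\infty .$$

The weights are not summable, so the bracket tends to zero along a subsequence. Along it, $\omega_k(1+\|g_k\|)^2\to0$, and eventually

$$\|\nabla L(g_k)\|\le\omega_k(1+\|g_k\|),\qquad Q_{g_k}(h)\ge-2\omega_k\|h\|^2\quad(h\in H).$$

These imply the two limits in Definition 1. Finally, $\|g_k\|_2^2\le2F_k(g_k)/\lambda$ is bounded. ∎

#### Proof of Proposition 5

We first approximate functions of the generator's output.

**Lemma 1.** *For all $\Lambda,\delta>0$ there is a constant $C$ with the following property. Suppose that $\|g\|_2\le\Lambda$ and that $V:\mathcal Z\times\mathbb R^m\to\mathbb R^m$ is $\Lambda$-Lipschitz with $|V(\cdot,0)|\le\Lambda$. Then some $h\in H$ satisfies*

$$\|h-V(\cdot,G(\cdot))\|_2\le\delta,\qquad\|h\|\le C(1+\|g\|).$$

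*Proof.* Let $B=(1+\|g\|)^{1/s}$. By (A1) and Sobolev interpolation,

$$\|g\|_{H^1}\le C\|g\|_2^{1-1/s}\|g\|^{1/s}\le CB.$$

Thus $V(\cdot,G)$ has $H^1$ norm at most $CB$. Extend it to $\mathbb R^m$ with a comparable norm, and remove all frequencies above $tB$, where $t\ge1$. The $L^2$ error is at most $C/t$. The $H^s$ norm of the result is at most $C(tB)^{s-1}B=Ct^{s-1}(1+\|g\|)$. Choose $t$ in terms of $\delta$. ∎

The derivatives of $\bar y$ and $S$ in $x$ are cumulants of a measure on $B_R$, divided by $\varepsilon$. Hence $\bar y$, $S$ and $M$ are bounded and Lipschitz, uniformly in $g$. We omit the index of the stable sequence.

*First order.* Apply Lemma 1 to $V(z,x)=(1+\lambda)x-\lambda z-\bar y(x)$. This gives

$$\|r\|_2^2\le DL(g)h+\delta\|r\|_2.$$

By stability, $\limsup\|r\|_2\le\delta$, and $\delta$ is arbitrary. Moreover,

$$G=(1-\beta)\mathcal I+\beta\bar y(G)+\beta r,\qquad\text{so}\qquad|G|\le R+|r|.\tag{9}$$

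In particular $\mu(|G|>R+1)\to0$.

*Second order.* Let $\vartheta$ be a Lipschitz cutoff equal to $1$ on $B_{R+1}$ and to $0$ outside $B_{R+2}$. For a unit vector $e\in\mathbb R^m$, put $f=\vartheta(G)M(G)e$. As $\mu$ has no atoms, there is a fixed orthonormal sequence $(\chi_l)$ in $L^2(\mu)$ with values $\pm1$. We test (4) with $\chi_lf$, and show that the infimum over $b$ has little effect on average.

Put $\tilde Y=Y-\mathbb E[Y|Z]$ and $\tilde b=b(Y)-\mathbb E[b(Y)|Z]$. Let $\mathsf P$ be the projection in $L^2(\pi)$ onto the closed span of the variables $\tilde b$, where $\pi$ is the law of $(Z,Y)$. Then (4) gives

$$Q_g(\chi_lf)=-\int\vartheta(G)^2\,e\cdot M(G)^3e\,d\mu+\frac1\varepsilon\big\|\mathsf P(\chi_lf\cdot\tilde Y)\big\|_{L^2(\pi)}^2.\tag{10}$$

By (1), the laws $\pi_{\psi_G}(\cdot|x)$ with $|x|\le R+2$ have mutual densities bounded by a constant independent of $g$. Their variances are therefore comparable. Eventually $\mu(|G|\le R+2)\ge1/2$, and then

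$$\mathrm{Var}(b(Y)|Z=z)\le C\|\tilde b\|_{L^2(\pi)}^2\qquad\text{whenever }|G(z)|\le R+2 .$$

It follows that, for every $z$, the functional $\ell_z(\tilde b)=f(z)\cdot\mathrm{Cov}(Y,b(Y)|Z=z)$ has norm at most $C$. Choose an orthonormal basis $(\tilde b_i)$ of the range of $\mathsf P$. By Bessel's inequality,

$$\sum_l\big\|\mathsf P(\chi_lf\cdot\tilde Y)\big\|^2_{L^2(\pi)}=\sum_i\sum_l\Big(\int\chi_l(z)\ell_z(\tilde b_i)\,d\mu\Big)^2\le\int\sum_i\ell_z(\tilde b_i)^2d\mu\le C.\tag{11}$$

Fix $l$ and $\delta>0$. Approximate $\chi_l$ in $L^2(\mu)$ by a Lipschitz function, and then apply Lemma 1. This produces $h$ with $\|h-\chi_lf\|_2\le\delta$ and $\|h\|=O(1+\|g\|)$ along the sequence. Stability and (6) give $\liminf Q_g(\chi_lf)\ge0$, since $\delta$ is arbitrary.

Average (10) over $l=1,\dots,n$ and use (11):

$$\limsup\int\vartheta(G)^2\,e\cdot M(G)^3e\,d\mu\le C/n .$$

Let $n\to\infty$ and sum over an orthonormal basis of vectors $e$. Then $M(G)\to0$ in measure. As $M$ is uniformly bounded, the convergence holds in $L^1(\mu)$. ∎

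#### Proof of Proposition 6

Here $\varepsilon$ is fixed, $o(1)$ refers to the limit along the sequence, and constants do not depend on $\varepsilon$. Put

$$\delta=\varepsilon^{1/4},\qquad\bar Y=\mathbb E[Y|Z],\qquad\tilde Y=Y-\bar Y,\qquad U=\nabla v(Y)-X.$$

The set $\Omega_t=\{y:\operatorname{dist}(y,\Omega^c)>t\}$ is convex, and $|\Omega\setminus\Omega_t|\le Ct$.

*Step 1: conditional moments.* By (1) and (A3), the conditional density of $Y$ given $Z$ is within constant factors of a log-concave probability density. For a log-concave random vector, the $L^q$ norm of its distance to any fixed point is at most $C_q$ times the $L^2$ norm [4]. Hence

$$\mathbb E[|\tilde Y|^q|Z]\le C_q(\operatorname{tr}S(X))^{q/2}\qquad(q\ge1).$$

We also have $S\le\varepsilon(\beta^{-1}I+M)$. So, outside a $Z$-measurable event of probability $o(1)$,

$$\mathbb E[|\tilde Y|^q|Z]\le C_q\varepsilon^{q/2}.\tag{12}$$

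Since $\sqrt\varepsilon/\delta=\delta$, the choice $q=m+6$ gives $\mathbb P(|\tilde Y|>\delta)\le C\delta^{m+6}+o(1)$.

*Step 2: approximate convexity.* Let $v_\delta=v*\varrho_\delta$. We claim that, uniformly on $\Omega_\delta$,

$$D^2v_\delta\ge\big(\beta-C\delta-o(1)\big)I.\tag{13}$$

Fix $y_0\in\Omega_\delta$ and a unit vector $e$, and write a subscript $e$ for components along $e$. Let $\chi=\varrho_\delta(y_0-\cdot)$ and $b=\chi/p$, extended by zero. Then $\mathbb Eb(Y)=1$ and $0\le b\le C\delta^{-m}$, and $b$ has Lipschitz constant at most $C\delta^{-m-1}$. Define

$$I_1=\mathbb E\Big[\frac{\partial_e\chi}p(Y)\,\tilde Y_e\Big],\qquad I_2=\mathbb E|b(Y)-b(\bar Y)|,\qquad I_3=\mathbb E\big[|b(Y)-b(\bar Y)|\,|\tilde Y|^2\big].$$

The three integrands vanish unless $|\bar Y-y_0|\le2\delta$ or $|\tilde Y|>\delta$. The first of these events is $Z$-measurable, and its probability is at most

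$$\mathbb P(|Y-y_0|\le3\delta)+\mathbb P(|\tilde Y|>\delta)\le C\delta^m+o(1).$$

Using (12) on the first event and $|\tilde Y|\le2R$ on the second, we obtain

$$|I_1|+I_2\le C\delta^{-m-1}(\delta^m\varepsilon^{1/2}+\delta^{m+6})+o(1)\le C\delta+o(1),$$

$$I_3\le C\delta^{-m-1}(\delta^m\varepsilon^{3/2}+\delta^{m+6})+o(1)\le C\varepsilon\delta+o(1).$$

We now compute three second moments. By (1),

$$\mathbb E[b(Y)U_e^2]=\varepsilon\,\partial_{ee}v_\delta(y_0).$$

Next, given $Z$, the integral in $y$ of $\partial_e\big[\chi(y)(y-\bar Y)_e\,\exp((X\cdot y-v(y))/\varepsilon)\big]$ is zero. Therefore

$$\mathbb E[b(Y)U_e\tilde Y_e]=\varepsilon(1+I_1).$$

Finally, since $\bar Y$ is a function of $Z$,

$$\mathbb E[b(Y)\tilde Y_e^2]\le\mathbb E[b(\bar Y)\,e\cdot S(X)e]+I_3\le\frac\varepsilon\beta(1+I_2)+I_3+o(1).$$

Insert these into $\mathbb E[b(Y)(U_e-\beta\tilde Y_e)^2]\ge0$ and divide by $\varepsilon$. This gives (13). All the errors are uniform in $y_0$ and $e$.

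From now on we consider only terms late enough in the sequence that the $o(1)$ errors can be absorbed. Set $w=v_\delta-\beta|\cdot|^2/2$, so that $D^2w\ge-C\delta I$ on $\Omega_\delta$.

*Step 3: the input is nearly a gradient.* By (1) and (9),

$$|\nabla v(y)|\le R+\mathbb E\big[|r(Z)|\,\big|\,Y=y\big],$$

and the last term is $o(1)$ in $L^1(\Omega)$. Hence $|\nabla w|\le C$ on $\Omega_\delta$. Testing $\Delta v\ge0$ against $\min\{1,\operatorname{dist}(\cdot,\Omega^c)/\delta\}$ gives

$$\int_{\Omega_\delta}\Delta v\le\frac1\delta\int_{\Omega\setminus\Omega_\delta}|\nabla v|\le C .$$

By (1) and the convexity of $v$, it follows that

$$\mathbb E[\mathbf 1_{\Omega_\delta}(Y)|U|^2]\le C\varepsilon,\qquad\int_{\Omega_{2\delta}}|\nabla v-\nabla v_\delta|\le\delta\int_{\Omega_\delta}\Delta v\le C\delta .$$

Equation (9) can be written as $(1-\beta)Z=\nabla v(Y)-\beta Y-U+\beta\tilde Y-\beta r$. Thus

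$$\mathbb E\big[\mathbf 1_{\Omega_{2\delta}}(Y)\,|(1-\beta)Z-\nabla w(Y)|\big]\le C\delta.\tag{14}$$

*Step 4: comparison with the Monge map.* Let $Y^*=T(Z)$. Both $Y$ and $Y^*$ have law $\nu$, so the event $\mathcal A$ that both lie in $\Omega_{2\delta}$ has probability at least $1-C\delta$. On $\mathcal A$, the segment between them lies in $\Omega_\delta$, and

$$\nabla w(Y)\cdot(Y^*-Y)\le w(Y^*)-w(Y)+C\delta .$$

After subtracting a constant, $|w|\le C$ on $\Omega_{2\delta}$. Equality of the two laws then gives $\mathbb E[\mathbf 1_{\mathcal A}(w(Y^*)-w(Y))]\le C\delta$. Combining this with (14), and using boundedness on $\mathcal A^c$, we find

$$\frac{1-\beta}2\big(\mathbb E|Z-Y|^2-W_2^2(\mu,\nu)\big)=(1-\beta)\,\mathbb E[Z\cdot(Y^*-Y)]\le C\delta .$$

Also $X-(1-\beta)Z-\beta Y=\beta(r-\tilde Y)$ has mean square at most $C\varepsilon$. By (3),

$$\tfrac12\mathbb E|X-Y|^2+\tfrac\lambda2\mathbb E|X-Z|^2\le L_*+C\delta .$$

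Since $W_2^2(G_\#\mu,\nu)\le\mathbb E|X-Y|^2\le C$, the upper bound in (2) yields $L(g)\le L_*+C\delta$. ∎

#### Proof of Proposition 7

We use the duality gap, as in stability estimates for nearly optimal plans [17]. Let $(Z,Y)$ be an optimal coupling in the definition of $L(g)$, and put $\Gamma=\mathbb E[Z\cdot(T(Z)-Y)]\ge0$. By (3),

$$(1-\beta)\Gamma+\frac\beta2\,\mathbb E\big|Z+(1+\lambda)g(Z)-Y\big|^2\le\Delta.\tag{15}$$

The nonnegative function $\Gamma_0(z,y)=\varphi(z)+\varphi^*(y)-z\cdot y$ has mean $\Gamma$, because $Y$ and $T(Z)$ have the same law. For a unit vector $e$ and $t>0$, we have $\varphi^*(y)\ge(z\pm te)\cdot y-\varphi(z\pm te)$. Together with the convexity of $\varphi$, this gives

$$t\,|e\cdot(y-T(z))|\le\Gamma_0(z,y)+\big[\varphi(z+te)+\varphi(z-te)-2\varphi(z)\big].$$

The bracket is nonnegative, and its integral along any line parallel to $e$ is at most $2Rt^2$. By (A1), its mean is at most $Ct^2$. Optimizing over $t$ and summing over coordinate directions gives $\mathbb E|Y-T(Z)|\le C\sqrt\Gamma$. Since $|Y-T(Z)|\le2R$, also $\mathbb E|Y-T(Z)|^2\le C\sqrt\Gamma$. Combine this with (15). ∎

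#### Proof of Proposition 8

Condition on the previous iterations. The functional $J(G_k,\cdot)$ is concave. The vector $K'(\cdot,y')-K'(\cdot,y)$ is a bounded unbiased estimate of its gradient in the RKHS $H'$ of $K'$. Expanding $\|\psi^{i+1}-\psi_{G_k}\|_{H'}^2$, summing over $i$ and using concavity gives the standard bound for averaged SGD [18]:

$$\mathbb E\big[J(G_k,\psi_{G_k})-J(G_k,\psi_k)\big]\le\frac{\|\psi_{G_k}\|_{H'}^2+C}{2\sqrt{n_k}} .$$

The derivatives of $v$ of order $i\ge1$ are cumulants of a law supported in the closure of the range of $G_k$, divided by $\varepsilon^{i-1}$. Normalize $v(0)=0$, and let $s'$ be the order of $K'$. By Proposition 2,

$$\|\psi_{G_k}\|_{H'}\le C(1+\|G_k\|_\infty)^{\lceil s'\rceil}\le k^{o(1)}.$$

Let $\pi$ be the optimal coupling for $G_k$. The definition of $\pi_\psi$ gives

$$J(G_k,\psi_{G_k})-J(G_k,\psi)=\varepsilon\,\mathrm{KL}\big(\pi\,\big|\,\mu(dz)\pi_\psi(dy|G_k(z))\big).$$

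Pinsker's and Jensen's inequalities now give $d_k\le k^{o(1)}n_k^{-1/4}$. ∎

#### Proof of Theorem 1

In a perfect run, $F_k(g_k)$ converges by Proposition 2. Along the subsequence of Proposition 4, $F_k(g_k)-L(g_k)\to0$. Propositions 5 and 6 therefore show that, almost surely,

$$\lim_kF_k(g_k)\le L_*+C\varepsilon^{1/4}.\tag{16}$$

This holds for every starting time and state.

Now consider Algorithm 1 and fix $n$. By Proposition 8 and stepwise maximal coupling, its continuation from time $n$ agrees forever with a perfect run started at $g_n$, with probability at least $1-\sum_{k\ge n}d_k$. Letting $n\to\infty$ proves (16) for Algorithm 1, again from every starting time and state.

Since $L\le F_k$, the first assertion follows. Proposition 7 gives the second. ∎

#### Proof of Theorem 2

Each $\nu_j$ satisfies (A3), and $W_2(\nu_j,\nu)\le C2^{-j}$. Choose $\varepsilon_j\le4^{-j}$ so small that the error term in (16) for $(\nu_j,\varepsilon_j)$ is at most $2^{-j}$.

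Write $L^j$, $F_k^j$ and $L_*^j$ for the quantities of stage $j$. Let $L^\infty$ be the loss with target $\nu$ and $\varepsilon=0$. By (2) with $\delta=2^{-j}$,

$$|L^j-L^\infty|\le C2^{-j}\big(1+\min\{L^j,L^\infty\}\big),\qquad|L_*^j-L_*|\le C2^{-j}.\tag{17}$$

Here and below, $C$ does not depend on $j$. The pathwise bound of Proposition 2 holds across stages, since it is valid for arbitrary $y_k\in B_R$. So does the constant in (7).

Given $k_1,\dots,k_{j-1}$, choose $k_j$ so large that:

1. $\sum_{k\ge k_j}\alpha_k^2\log(k+1)\le2^{-j}$;
2. the errors of Proposition 8 for $(\nu_j,\varepsilon_j)$ satisfy $\sum_{k\ge k_j}d_k\le2^{-j}$;
3. $F^{j-1}_{k_j}(g_{k_j})\le L_*^{j-1}+2^{2-j}$ with probability at least $1-2^{-j}$.

The third requirement can be met by (16), applied to stage $j-1$.

On the event in item 3, (17) gives $F^j_{k_j}(g_{k_j})-L_*^j\le C2^{-j}$. For a perfect run of stage $j$, inequality (7) shows that

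$$F_k^j(g_k)-L_*^j+C\sum_{i\ge k}\alpha_i^2\log(i+1)$$

is a nonnegative supermartingale. On this event it starts below $C2^{-j}$. By the maximal inequality, it ever exceeds $2^{-j/2}$ with probability at most $C2^{-j/2}$. By item 2, the actual run can be coupled to agree with the perfect one during stage $j$, except with probability $2^{-j}$.

By the Borel–Cantelli lemma, almost surely, for all large $j$,

$$L^j(g_k)\le L_*^j+2^{-j/2}\qquad(k_j\le k<k_{j+1}).$$

By (17), $L^\infty(g_k)\to L_*$. Proposition 7 with $\varepsilon=0$ gives $T_k\to T$ in $L^2(\mu)$. ∎
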